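# The expected number of MIP runs in decomposition-based outer approximation with random binary costs

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies how many mixed-integer (MIP) master problems the decomposition-based outer approximation algorithm (DECOA) needs to solve a block-separable convex MINLP exactly. Muts, Nowak and Hendrix observed that this number does not grow with the problem. We prove bounds of this kind for problems with $m$ global constraints and $n$ binary variables, whose costs are independent with densities at most $\phi$. The bounds hold for *elastic* instances, in which the relevant Lagrangian dual functions are $\Lambda$-strongly concave on a fixed region containing their maximizers. Let $\tau=n\phi/\Lambda$ and let $m$ be fixed. If the blocks are disjunctions of bounded size in smooth convex hull form, DECOA needs at most $2+O(\tau(1+\tau)^{3m})$ runs in expectation. This is a constant when $\Lambda$ grows in proportion to $n\phi$. For other formulations, the same bound holds after solving the Lagrangian dual and one parallel round of sub-problems. If the block dual functions are smooth, a larger round reduces the expectation to $2+\eta$ for any $\eta>0$. We also show that a power of $\tau$ with exponent proportional to $m$ is unavoidable, and that a big-M formulation can raise the number of runs from $O(1)$ to $\Omega(\log n)$.

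**Keywords** Convex MINLP · Outer approximation · Decomposition method · Smoothed analysis · DECOA

## 1 Introduction

Outer approximation (OA) methods solve a convex mixed-integer nonlinear program (MINLP) through a sequence of MIP master problems. Each of these can be expensive, so their number matters. The algorithm DECOA of Muts, Nowak and Hendrix [18] is designed to keep it low for block-separable problems. It first collects cuts from continuous relaxations (LP phase) and only then imposes integrality (MIP phase).

On 70 test instances, DECOA needed two to three MIP runs on average, with no trend in the problem size [18, Fig. 1]. Its convergence proof gives no bound on this number. In this paper, we ask when the number of MIP runs is provably independent of the number of blocks.

### 1.1 Known results

#### 1.1.1 Iteration counts of outer approximation

The classical analysis bounds the number of OA iterations by the number of integer assignments [9,11]. Exponentially many iterations can be necessary, and extended formulations help on some of the bad examples [12,14]. An initial LP phase is also used in [13]. The partially distributed OA method stops after one iteration if it is started from an optimal assignment [17].

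#### 1.1.2 Decomposition and random integer programs

The Shapley–Folkman lemma [22] bounds the duality gap of a block-separable problem independently of the number of blocks [1]. For a smooth coupling cost, randomized rounding gives a smaller bound [4]. Lemma 3 adapts that argument. Cuts from Lagrangian sub-problems are a known way to transfer the dual bound to a master problem [6,19].

Random packing problems with $n$ binary variables and a fixed number of constraints typically have an integrality gap of $O(\log^2 n/n)$ [10,15] and branch-and-bound trees of polynomial size [7]. Quasi-polynomial bounds are known for dual decomposition of random two-stage problems [8]. These results concern linear problems, and the bounds on the tree size grow with $n$.

We use the smoothed model of Beier and Vöcking [3], in which only the costs of binary variables are random. Lemma 6 is a counting version of the estimates for the gaps between the best solutions in [3,21].

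### 1.2 The new results

The relevant quantity turns out to be the ratio $\tau=n\phi/\Lambda$. Its numerator measures how strongly the binary variables can react to a change in the prices of the global constraints. Its denominator measures how strongly the continuous variables must react. Both are sums over the blocks, so $\tau$ can stay bounded as the problem grows.

The upper bounds hold on elastic instances under the assumptions of Sect. 2, even with zero gap tolerance.

1. If the blocks are disjunctions in smooth convex hull form, the expected number of MIP runs of the unmodified DECOA is bounded in terms of $m$, $\tau$ and the number of binary variables per block. Other formulations reach the same bound after a pricing step (Theorem 1, Corollary 1).
2. Suppose that the block dual functions are smooth, with total curvature $O(\Lambda)$, and that at most $d$ continuous variables per block enter the global constraints. Then $O(dm(1+\tau)/\eta)^{d/2}$ sub-problems per block and local assignment give at most $2+\eta$ runs in expectation (Theorem 2).
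3. There is a random problem with $m=\tau=1$ on which DECOA, without line search and fix-and-refine, needs $O(1)$ expected runs in hull form. In big-M form, an exact solution takes more than $\frac13\log_2 n$ runs with high probability (Theorem 3).
4. The exponent of $\tau$ in Theorem 1 must be of order $m$, and the exponent $d/2$ in Theorem 2 is optimal (Theorem 4).

### 1.3 Outline of the paper

Section 2 defines the model. Section 3 recalls DECOA and introduces the pricing step. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 discusses limitations and open questions.

## 2 Block-separable MINLP with random costs

We consider a feasible problem

$$\min\ c^Tx\quad\text{s.t.}\quad \sum_{k\in K}A_kx_k=b,\qquad x_k\in X_k:=G_k\cap P_k\cap Y_k,\quad k\in K, \tag{1}$$

with $b\in\mathbb R^m$, $m\ge1$, and optimal value $v^*$. As in [18], $P_k$ is a polytope, $G_k$ is defined by finitely many convex, continuously differentiable constraints $g_{kj}\le0$, and $Y_k$ imposes integrality. Global inequalities are covered by slack variables in separate blocks.

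All integer variables are binary. There are $n\ge1$ of them in total and at most $q$ in each block. Let $Z_k$ be the set of binary parts of points in $X_k$, and let $X_k(\zeta)$ consist of the points of $X_k$ with binary part $\zeta$. An *assignment* is an element $z$ of $\prod_kZ_k$. Norms are Euclidean. We assume the following throughout.

- **(A1)** If $P_k\cap Y_k$ contains a point with binary part $\zeta$, then it contains such a point with $g_{kj}<0$ for all $j$.
- **(A2)** If block $k$ has binary variables, then $\|A_k(x-x')\|\le1$ for all $x,x'\in P_k$.
- **(A3)** The costs of the binary variables are independent random variables with densities at most $\phi$. All other data are fixed.

Assumption (A1) is Slater's condition for each local assignment. Assumption (A2) fixes the scale of the global constraints.

For a price vector $\lambda\in\mathbb R^m$, let $\ell_k(x,\lambda):=(c_k+A_k^T\lambda)^Tx$. The *pricing sub-problem* is the convex problem

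$$\psi_k(\zeta,\lambda):=\min\{\ell_k(x,\lambda):x\in X_k(\zeta)\}. \tag{2}$$

We define the concave functions of $\lambda$

$$L(z,\lambda):=\sum_{k\in K}\psi_k(z_k,\lambda)-\lambda^Tb,\qquad D(\lambda):=\min_zL(z,\lambda).$$

By the minimax theorem, $v(z):=\sup_\lambda L(z,\lambda)$ is the value of (1) with the binary variables fixed to $z$. The Lagrangian bound is $D^*:=\sup_\lambda D(\lambda)$.

Fix a closed convex set $\Omega\subseteq\mathbb R^m$ and a number $\Lambda>0$, both independent of the random costs. Put

$$\tau:=\frac{n\phi}{\Lambda},\qquad\gamma:=\frac m{4\Lambda}.$$

Given a maximizer $\lambda^*$ of $D$, we call $z$ a *candidate* if $L(z,\lambda^*)\le D^*+\gamma$.

**Definition 1** An instance is *elastic* if $D$ has a global maximizer $\lambda^*\in\Omega$ such that, for every candidate $z$, the function $L(z,\cdot)$ is $\Lambda$-strongly concave on $\Omega$ and has a global maximizer $\lambda(z)\in\Omega$.

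We denote this event by $\mathcal E$. We write $\mathbb E[U;\mathcal E]$ for the expectation of $U$ times the indicator of $\mathcal E$.

**Example 1** Suppose that $n$ plants share a demand $\sum_ku_k=b\in[0,n/2]$. Plant $k$ can be enlarged by a fraction $a_k\in(0,1]$ at a random cost $c_k$. Its total cost is $c_kz_k+s_k$, where

$$0\le u_k\le\frac{1+a_kz_k}2,\qquad\frac{u_k^2}{1+a_kz_k}\le s_k\le1,\qquad z_k\in\{0,1\}.$$

On $\Omega=[-1,0]$ we have $\psi_k(\zeta,\lambda)=c_k\zeta-(1+a_k\zeta)\lambda^2/4$. Every $L(z,\cdot)$ is nondecreasing to the left of $\Omega$ and nonincreasing to the right of it. Hence every instance is elastic with $\Lambda=n/2$, and $\tau=2\phi$ for all $n$.

## 3 DECOA with price cuts

### 3.1 Master problem and exactness

The MIP master problem is (1) with $X_k$ replaced by $\widehat X_k:=\widehat G_k\cap P_k\cap Y_k$, where $\widehat G_k\supseteq G_k$ is a polyhedron. To *linearize* at $y\in G_k$ means to add the cuts $\nabla g_{kj}(y)^T(x-y)\le0$ for all constraints active at $y$.

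We use a standard consequence of (A1) and the KKT conditions.

**(KKT)** Let $Q$ be $P_k$, or the subset of $P_k$ with a given binary part $\zeta\in Z_k$. If $y$ minimizes an affine function over $G_k\cap Q$, then it also minimizes that function over the points of $Q$ satisfying the linearizations at $y$.

We call the outer approximation *exact at* $(k,\zeta,\lambda)$ if

$$\ell_k(x,\lambda)\ge\psi_k(\zeta,\lambda)\quad\text{for all }x\in\widehat X_k\text{ with binary part }\zeta.$$

By (KKT), linearizing at a solution of (2) achieves this. Further cuts preserve it. The approximation is *priced* if it is exact at $(k,\zeta,\lambda^*)$ for all $k\in K$ and $\zeta\in Z_k$.

Exactness gives lower bounds because every feasible point $\hat x$ of the master problem satisfies

$$c^T\hat x=\sum_{k\in K}\ell_k(\hat x_k,\lambda)-\lambda^Tb\qquad\text{for all }\lambda. \tag{3}$$

### 3.2 The MIP phase

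Algorithm 1 describes the MIP phase of [18, Algorithm 3] with zero gap tolerance. A positive tolerance can only make it stop earlier.

**Algorithm 1** MIP phase

```
1: v̄ ← ∞
2: loop
3:     x̂ ← an optimal solution of the MIP master problem
4:     if cᵀx̂ ≥ v̄ then stop
5:     solve (1) with the binary variables fixed as in x̂
6:     if there is a solution x̃ then linearize at each x̃_k; v̄ ← min{v̄, cᵀx̃}
7:     if cᵀx̂ ≥ v̄ then stop
8:     add finitely many further valid cuts
```

In line 8, DECOA linearizes at the projection of each $\hat x_k$ onto $G_k\cap P_k$. It may also use line search and fix-and-refine. Our upper bounds hold for any choice in this line. We denote by $N$ the number of executions of line 3.

### 3.3 The LP phase

The LP phase of DECOA alternates between LP master problems and cut generation. Its last step solves the integer-relaxed version of (1) and linearizes at the solution. Only this step matters for the upper bounds.

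We call block $k$ a *hull disjunction* if $G_k\cap P_k=\operatorname{conv}X_k$ and $Z_k$ is affinely independent, cf. [5]. The second condition holds if the block has at most one binary variable, or if its binary variables select one of several modes. The blocks of Example 1 are hull disjunctions, and so are all continuous blocks.

**Lemma 1** *If the instance is elastic and all blocks are hull disjunctions, the LP phase returns a priced approximation.*

*Proof* The integer-relaxed problem has dual function $D$ and value $D^*$. Hence each part $\tilde x_k$ of its solution minimizes $\ell_k(\cdot,\lambda^*)$ over $\operatorname{conv}X_k$.

By affine independence, there is an affine function $a$ of the binary part with $a(\zeta)=\psi_k(\zeta,\lambda^*)$ on $Z_k$. The function $f:=\ell_k(\cdot,\lambda^*)-a$ is nonnegative on $X_k$, and thus on $G_k\cap P_k$. It vanishes at all minimizers of $\ell_k(\cdot,\lambda^*)$ over $X_k$, and $\tilde x_k$ is a convex combination of these. So $f(\tilde x_k)=0$. By (KKT), $f\ge0$ on $\widehat X_k$, which is the claim. □

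### 3.4 Price cuts

For other formulations, we insert Algorithm 2 between the two phases. Let $V_k\subseteq\mathbb R^m$ be the span of the columns of $A_k$ that belong to continuous variables, and fix an orthonormal basis of it. For $h>0$ and an integer $\rho\ge0$, let $\Gamma_k$ be the set of points in $V_k$ whose coordinates lie in $\{-\rho h,\dots,-h,0,h,\dots,\rho h\}$.

**Algorithm 2** Price cuts with parameters $\rho$ and $h$

```
1: λ* ← a maximizer of D in Ω
2: for each block k with nonlinear constraints, ζ ∈ Z_k and μ ∈ λ* + Γ_k do
3:     solve the pricing sub-problem (2) for (ζ, μ)
4:     linearize at its solution
```

Line 1 is a concave maximization in $m$ variables and needs no MIP master problem. The sub-problems in line 3 can be solved in parallel. Blocks without nonlinear constraints are exact at all prices, so the result is priced already for $\rho=0$.

## 4 Proof of the upper bounds

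We first show that the MIP phase visits only candidates (Lemmas 2–4). We then show that the candidates differ in few blocks (Lemma 5) and that few assignments are nearly optimal (Lemma 6).

Let $f$ be concave on $\mathbb R^m$ and $\Lambda$-strongly concave on $\Omega$. If $g$ is a supergradient of $f$ at $\mu\in\Omega$, then

$$f(\lambda)\le f(\mu)+g^T(\lambda-\mu)-\tfrac\Lambda2\|\lambda-\mu\|^2,\qquad\lambda\in\Omega. \tag{4}$$

We say that a function *peaks* at $\mu\in\Omega$ if it satisfies (4) with $g=0$.

**Lemma 2**

(a) *Let block $k$ have binary variables. Let $f$ and $f'$ be functions of the form $\lambda\mapsto\min_{x\in S}\ell_k(x,\lambda)$, with possibly different costs and different nonempty compact sets $S\subseteq P_k$. Then $f-f'$ is $1$-Lipschitz.*

(b) *If functions $f$ and $f'$ peak at $\mu$ and $\mu'$, and $f-f'$ is $j$-Lipschitz, then $\|\mu-\mu'\|\le j/\Lambda$.*

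*Proof* (a) Let $x$ attain $f(\lambda)$ and let $x'$ attain $f'(\mu)$. By (A2),

$$[f(\mu)-f(\lambda)]+[f'(\lambda)-f'(\mu)]\le(\mu-\lambda)^TA_k(x-x')\le\|\mu-\lambda\|.$$

(b) We have $\Lambda\|\mu-\mu'\|^2\le[f(\mu)-f(\mu')]+[f'(\mu')-f'(\mu)]\le j\|\mu-\mu'\|$. □

**Lemma 3** *If the instance is elastic, then $D$ peaks at $\lambda^*$ and $v^*\le D^*+\gamma$.*

*Proof* Let $M_k$ be the set of minimizers of $\ell_k(\cdot,\lambda^*)$ over $X_k$. Since $0$ is a supergradient of $D$ at $\lambda^*$, we can write $b=\sum_ky_k$ with $y_k\in\operatorname{conv}(A_kM_k)$. By the Shapley–Folkman lemma [22], we can do so with $y_k\in A_kM_k$ for all but at most $m$ blocks. These exceptional blocks have binary variables, since otherwise $M_k$ is convex.

Choose independent random points $x_k\in M_k$ with $\mathbb E[A_kx_k]=y_k$, taking $x_k$ deterministic in the non-exceptional blocks. A random vector in a set of diameter at most $1$ has variance at most $1/2$. Therefore $g:=\sum_kA_kx_k-b$ satisfies $\mathbb Eg=0$ and $\mathbb E\|g\|^2\le m/2$.

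The assignment $z$ of $x$ has $L(z,\lambda^*)=D^*$, so it is a candidate. Moreover, $g$ is a supergradient of $L(z,\cdot)$ at $\lambda^*$. By (4),

$$D(\lambda)\le L(z,\lambda)\le D^*+g^T(\lambda-\lambda^*)-\tfrac\Lambda2\|\lambda-\lambda^*\|^2,\qquad\lambda\in\Omega. \tag{5}$$

Taking expectations proves the first claim. For an outcome with $\|g\|^2\le m/2$, inequality (5) at $\lambda(z)$ gives $v^*\le v(z)\le D^*+\|g\|^2/(2\Lambda)\le D^*+\gamma$. □

In particular, $\lambda^*$ is the only maximizer of $D$ in $\Omega$.

**Lemma 4** *Let the instance be elastic and let Algorithm 1 start from a priced approximation. Then the assignment $z$ of every master solution is a candidate, and line 6 makes the approximation exact at $(k,z_k,\lambda(z))$ for all $k$. The assignments of the first $N-1$ runs are distinct.*

*Proof* By (A1), $z_k\in Z_k$ for all $k$. By (3) and Lemma 3,

$$L(z,\lambda^*)\le c^T\hat x\le v^*\le D^*+\gamma.$$

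So $z$ is a candidate, and $v(z)=L(z,\lambda(z))$ is finite. The problem in line 5 therefore has a solution $\tilde x$, and

$$\sum_k\ell_k(\tilde x_k,\lambda(z))-\lambda(z)^Tb=c^T\tilde x=L(z,\lambda(z)).$$

Thus each $\tilde x_k$ solves (2) for $(z_k,\lambda(z))$, and exactness follows from (KKT). If $z$ appears again, then (3) gives $c^T\hat x\ge v(z)\ge\bar v$, and the algorithm stops. □

We call a block or a binary variable *undecided* if the candidates do not all agree on it. Let $J$ be the number of undecided blocks. These blocks play the role of the core of a knapsack problem [2].

Let $\mathcal F$ be the event that $D$ peaks at a global maximizer $\lambda^*\in\Omega$. By Lemma 3, $\mathcal E\subseteq\mathcal F$. The difficulty in bounding $J$ is that $\lambda^*$ depends on the random costs.

**Lemma 5** *For every integer $j\ge1$,*

$$\mathbb E[J(J-1)\cdots(J-j+1);\mathcal F]\le\big(\tau\,(j+m/2)\big)^j.$$

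*Proof* Let $i$ be a binary variable of block $k$ that takes both values on $Z_k$, and let $c_i$ be its cost. Define $\theta_i$ by

$$c_i+\theta_i(\lambda)=\min_{x\in X_k,\ x_i=1}\ell_k(x,\lambda)-\min_{x\in X_k,\ x_i=0}\ell_k(x,\lambda).$$

The function $\theta_i$ depends neither on $c_i$ nor on the costs of other blocks. It is $1$-Lipschitz by Lemma 2(a). Every candidate satisfies $\psi_k(z_k,\lambda^*)\le\min_\zeta\psi_k(\zeta,\lambda^*)+\gamma$. So if $i$ is undecided, then

$$|c_i+\theta_i(\lambda^*)|\le\gamma. \tag{6}$$

Take an ordered tuple $S$ of $j$ binary variables from distinct blocks, and fix all costs outside $S$. Let $B\subseteq\mathbb R^j$ be the set of cost vectors $c_S$ for which $\mathcal F$ holds and all variables in $S$ are undecided.

The dual functions belonging to $c_S,c_S'\in B$ differ by a $j$-Lipschitz function. By Lemma 2(b), their peaks are at distance at most $j/\Lambda$. Then (6) gives

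$$|c_i-c_i'|\le2\gamma+j/\Lambda=(j+m/2)/\Lambda,\qquad i\in S.$$

So $B$ lies in a cube with this side length and has probability at most $(\phi(j+m/2)/\Lambda)^j$. Each ordered tuple of undecided blocks yields a tuple $S$ of undecided variables, and there are at most $n^j$ tuples $S$. □

**Lemma 6** *For $\delta>0$, let $W_\delta$ be the number of assignments with $v(z)\le v^*+\delta$. Then $\mathbb EW_\delta\le(1+2\phi\delta)^n\le e^{2n\phi\delta}$.*

*Proof* A family $F\subseteq\{0,1\}^n$ *shatters* a set $S$ of coordinates if its restriction to $S$ is all of $\{0,1\}^S$. Pajor's lemma [20] states that $F$ shatters at least $|F|$ sets. We apply it to the assignments counted by $W_\delta$.

Fix $S$ and the costs outside $S$. For $\pi\in\{0,1\}^S$, let $V(\pi)$ be the value of (1) with $z_S=\pi$ and $c_S=0$. If $S$ is shattered, then $V(\pi)+c_S^T\pi\in[v^*,v^*+\delta]$ for all $\pi$. Comparing $\pi=0$ with the unit vectors $e_i$ gives

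$$|c_i-(V(0)-V(e_i))|\le\delta,\qquad i\in S.$$

Since $V$ does not depend on $c_S$, this event has probability at most $(2\phi\delta)^{|S|}$. Summing over all $S$ proves the claim. □

We now combine these results.

**Theorem 1** *Suppose that on elastic instances Algorithm 1 starts from a priced approximation. Then*

$$\mathbb E[(N-2)^+;\mathcal E]\le2^q\,C_m\,\tau(1+\tau)^{3m},$$

*where $C_m$ depends only on $m$.*

*Proof* Put $\delta:=1/(\Lambda(1+\tau))$. We show that every elastic instance satisfies

$$(N-2)^+\le W_\delta-1+2^q\,9^m(1+\tau)^mJ^{2m+1}. \tag{7}$$

If $J=0$, there is only one candidate, and $N\le2$ by Lemma 4. So let $J\ge1$ and put $h:=\delta/(2J)$.

For candidates $z$ and $z'$, the function $L(z,\cdot)-L(z',\cdot)$ is $J$-Lipschitz by Lemma 2(a). By Lemma 2(b), all prices $\lambda(z)$ lie in a ball of radius $J/\Lambda$. The usual volume argument partitions this ball into at most

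$$\Big(1+\frac{4J}{\Lambda h}\Big)^m\le\big(9(1+\tau)J^2\big)^m$$

cells of diameter at most $h$.

Let $z^t$ be the assignment of run $t\le N-1$, and attach this run to the cell containing $\lambda(z^t)$. Call it *old* if, for every block $k$, some earlier run $s$ in the same cell has $z^s_k=z^t_k$. Otherwise call it *new*. A new run gives some undecided block a local assignment that this block has not yet had in that cell. Hence each cell has at most $2^qJ$ new runs.

Now let run $t$ be old, with master solution $\hat x$. Take an earlier run $s$ in its cell and put $\mu:=\lambda(z^s)$. By Lemma 4, the approximation is exact at $(k,z_k^t,\mu)$ for every block that is not undecided. For an undecided block, it is exact at $(k,z^t_k,\mu')$ for some $\mu'$ with $\|\mu'-\mu\|\le h$. Lemma 2(a), applied to the sets $\{\hat x_k\}$ and $X_k(z^t_k)$, then gives $\ell_k(\hat x_k,\mu)\ge\psi_k(z_k^t,\mu)-h$. By (3),

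$$v^*\ge c^T\hat x\ge L(z^t,\mu)-Jh.$$

Since $\mu$ maximizes $L(z^s,\cdot)$, we also have

$$v(z^t)-L(z^t,\mu)\le L(z^s,\lambda(z^t))-L(z^s,\mu)+Jh\le Jh.$$

Therefore $v(z^t)\le v^*+\delta$. The assignments $z^t$ are distinct, so there are at most $W_\delta$ old runs. This proves (7).

Since $n\phi\delta=\tau/(1+\tau)\le\min\{1,\tau\}$, Lemma 6 gives $\mathbb EW_\delta-1\le7\tau$. Let $p:=2m+1$. The power $J^p$ is a combination of the falling factorials of orders $1,\dots,p$, with nonnegative coefficients of sum at most $p^p$. By Lemma 5,

$$\mathbb E[J^p;\mathcal E]\le(2p^2)^p\,\tau(1+\tau)^{2m}.$$

The theorem follows with $C_m=7+9^m(2p^2)^p$. □

Lemma 1 and Sect. 3.4 give the following consequence.

**Corollary 1** *The bound of Theorem 1 holds for the unmodified DECOA if all blocks are hull disjunctions. For arbitrary blocks, it holds if Algorithm 2 with $\rho=0$ precedes the MIP phase.*

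For instance, DECOA solves Example 1 exactly in an expected number of MIP runs that is bounded in terms of $\phi$ alone.

**Remark 1** The condition $\lambda(z)\in\Omega$ in Definition 1 is mild for large problems. Suppose that all $L(z,\cdot)$ are $\Lambda$-strongly concave on $\Omega$. Consider the event that $\Omega$ contains the ball of radius $R$ around a maximizer $\lambda^*$ of $D$. On this event, (5) and $\mathcal F$ hold. By (5) and Lemma 2(a), every candidate satisfies

$$L(z,\lambda)-L(z,\lambda^*)\le\big(\sqrt{m/2}+J\big)R-\tfrac\Lambda2R^2$$

on the boundary of the ball. So the instance is elastic unless $J\ge\Lambda R/2-\sqrt{m/2}$. By Lemma 5 and Markov's inequality, the probability of this exception tends to zero as $\Lambda R\to\infty$ with $m$ and $\tau$ bounded.

The bound in Theorem 1 grows exponentially with $m$. The next theorem avoids this by using the low dimension of the blocks.

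**Theorem 2** *For every block with nonlinear constraints, suppose that $\dim V_k\le d$ and that each $\psi_k(\zeta,\cdot)$ has a $\beta_k$-Lipschitz gradient. Let $\sum_k\beta_k\le\kappa\Lambda$, where $d,\kappa\ge1$. For $\eta\in(0,1]$, run Algorithm 2 before the MIP phase with*

$$h=\frac1\Lambda\sqrt{\frac{2\eta}{\kappa d(1+\tau)}},\qquad\rho=\Big\lceil\frac{\sqrt m}{\Lambda h}\Big\rceil.$$

*Then it solves at most $\big(3+\sqrt{2\kappa dm(1+\tau)/\eta}\,\big)^d$ sub-problems per block and local assignment in line 3, and*

$$\mathbb E[(N-2)^+;\mathcal E]\le\eta.$$

*Proof* The count follows from $|\Gamma_k|\le(2\rho+1)^d$. Put

$$R:=\frac{\sqrt m}\Lambda,\qquad\delta:=\frac{\kappa\Lambda dh^2}8=\frac\eta{4\Lambda(1+\tau)}<\gamma.$$

Let the instance be elastic, and let $\hat x$ be a master solution with assignment $z$. For a block with nonlinear constraints, consider

$$f_k(\lambda):=\ell_k(\hat x_k,\lambda)-\psi_k(z_k,\lambda)=\max_{x\in X_k(z_k)}\ell_k(\hat x_k-x,\lambda).$$

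This function depends only on the orthogonal projection of $\lambda$ onto $V_k$. It has a $\beta_k$-Lipschitz gradient and is nonnegative on $\lambda^*+\Gamma_k$.

Let $\|\lambda-\lambda^*\|\le R$. The projection of $\lambda-\lambda^*$ lies in a cell of the grid $\Gamma_k$. It is the mean of a random vertex $w$ of this cell with variance at most $dh^2/4$. Hence

$$0\le\mathbb Ef_k(\lambda^*+w)\le f_k(\lambda)+\beta_kdh^2/8.$$

Summing over the blocks and using (3), we obtain

$$v^*\ge c^T\hat x\ge L(z,\lambda)-\delta\qquad\text{whenever }\|\lambda-\lambda^*\|\le R. \tag{8}$$

By Lemma 4, $z$ is a candidate. Suppose that $\|\lambda(z)-\lambda^*\|>R$, and let $\mu$ be the point at distance $R$ from $\lambda^*$ on the segment towards $\lambda(z)$. Every supergradient $g$ of $L(z,\cdot)$ at $\mu$ satisfies $g^T(\lambda(z)-\mu)\ge0$, and thus $g^T(\lambda^*-\mu)\le0$. By (4) and Lemma 3,

$$L(z,\mu)\ge L(z,\lambda^*)+\tfrac\Lambda2R^2\ge D^*+2\gamma>v^*+\delta.$$

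This contradicts (8). So (8) applies at $\lambda(z)$ and gives $v(z)\le v^*+\delta$. By Lemma 4, $N-1\le W_\delta$. Finally, Lemma 6 gives $\mathbb EW_\delta-1\le e^{\eta/2}-1\le\eta$. □

In Example 1 we can take $d=1$ and $\kappa=2$. So $O(\sqrt{1+\phi})$ cuts per plant give at most three MIP runs in expectation, for every $n$.

## 5 Lower bounds

In this section the gap tolerance is zero. DECOA is run without line search and fix-and-refine, which is the variant used in the tables of [18].

### 5.1 Effect of the formulation

Let $c_1,\dots,c_n$ be independent and uniform on $[\frac13,\frac43]$. Consider the fixed-charge problem

$$\begin{aligned}\min\ &\sum_{k=1}^nc_kz_k+\frac n2s\\ \text{s.t. }&\sum_{k=1}^nw_k+y=n,\\ &0\le w_k\le1,\quad w_k\le Mz_k,\quad z_k\in\{0,1\},\\ &0\le y\le n,\quad0\le s\le1,\quad(y/n)^2\le s,\end{aligned} \tag{9}$$

with blocks $(z_k,w_k)$ and $(y,s)$. Its feasible set is the same for all $M\ge1$.

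On $\Omega=[-1,0]$, the last block contributes $-n\lambda^2/2$ to $L$. Every $L(z,\cdot)$ is nondecreasing to the left of $\Omega$ and nonincreasing to the right of it. So every instance is elastic, with $\Lambda=n$ and $m=q=\tau=1$.

**Theorem 3** *For $M=1$, DECOA solves (9) with $\mathbb EN$ bounded by an absolute constant. For $M=4$, it needs $N>\frac13\log_2n$ runs with probability tending to one, for any tolerance in the LP phase.*

*Proof* For $M=1$ the blocks are hull disjunctions, and Corollary 1 applies.

Let $M=4$ and let $n$ be large. Denote the sorted costs by $c_{(1)}\le\dots\le c_{(n)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], with probability at least $1-2\exp(-2n^{1/5})$ we have

$$|c_{(j)}-\tfrac13-j/n|\le n^{-2/5}\quad\text{for all }j. \tag{10}$$

Assume that (10) holds. Call $\alpha$ a *node* if the last block has been linearized at $y=n\alpha$. The master problem replaces the cost $y^2/(2n)$ by

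$$\widehat F(y)=\max\{0,\ \alpha y-n\alpha^2/2:\alpha\text{ is a node}\}.$$

A projection changes $y$ by at most $1$, because the point $(y,1)$ is feasible for the last block.

*LP phase.* In the relaxation, a unit of $w_k$ costs $c_k/4\in(0,\frac13]$. The first LP solution has $(y,s)=(n,0)$ and creates a node $\alpha_1\in[1-1/n,1]$. A second LP is solved, since the stopping test compares two consecutive values. Its solution has $(y,s)=(n\alpha_1/2,0)$ and creates a node $\alpha_2$ within $2/n$ of $\frac12$. As $\alpha_2>\frac13$, all later LP solutions and the solution of the integer-relaxed problem have $y\le n\alpha_2$. So all further nodes of this phase are at most $\alpha_2+1/n$.

*MIP phase.* Let $I_t$ be the dyadic interval of length $2^{-t}$ containing $\frac23$, so that $I_1=[\frac12,1]$. Its midpoint $\mu_t$ is at distance $2^{-t}/6$ from $\frac23$. Its endpoints are at distance at least $2^{-t}/3$ from $\frac23$.

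We claim that before run $t\le\frac13\log_2n$ there are consecutive nodes $\alpha<\beta$ within $3t/n$ of the endpoints of $I_t$. This holds for $t=1$. Assume it for $t$, and put $y_0:=n(\alpha+\beta)/2$. The slope of $\widehat F$ is at most $\alpha$ to the left of $y_0$ and at least $\beta$ to the right of it. For integers $j$ with $|n-j-y_0|\le1$, inequality (10) gives $c_{(j)}=\frac43-\mu_t+O(n^{-2/5})$. Since $2^{-t}\ge n^{-1/3}$, it follows that

$$\alpha<c_{(j)}<\beta. \tag{11}$$

The best master value with $j$ binary variables equal to one is $c_{(1)}+\dots+c_{(j)}+\widehat F(n-j)$. By (11), increasing $j$ lowers this value if $n-j\ge y_0+1$, and decreasing $j$ lowers it if $n-j\le y_0-1$. So the master solution has $|n-j-y_0|<1$. It also has $\hat y=n-j$, because $\widehat F$ is strictly increasing there. Lines 6 and 8 create at least one node, and all nodes they create lie within $2/n$ of $y_0/n$. This proves the claim for $t+1$.

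Thus run $t$ returns an assignment with $1-j/n=\mu_t+O(t/n)$. An optimal assignment minimizes $c_{(1)}+\dots+c_{(j)}+(n-j)^2/(2n)$, so by (10) it has $1-j/n=\frac23+O(n^{-2/5})$. Hence no run $t\le\frac13\log_2n$ returns an optimal assignment. During these runs $\bar v>v^*\ge c^T\hat x$, and the algorithm cannot stop. □

### 5.2 Effect of the ratio $\tau$

The following bounds hold however the linearization points are chosen.

**Theorem 4** *For all integers $m\ge1$ and $T=2^r\ge2$, there are two problems with $m$ global constraints, elastic for all costs, such that every master problem with value $v^*$ has at least $T^m-1$ linearizations in one block.*

(a) *In the first problem, all blocks are hull disjunctions, $q=1$ and $\tau=800m^2T^3$.*

(b) *In the second problem, the assumptions of Theorem 2 hold with $d=m$ and $\kappa=1$, and $\tau\le18m^2r^4T^2$.*

*Proof* Both problems have one nonlinear block with cost $s$, given by

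$$y\in[-T,T]^m,\qquad s\in[0,mT^2],\qquad\|y\|^2\le s.$$

The global constraints set $y$ equal to an affine function of the binary variables, whose values lie in the interior of the box. On $\Omega=[-2T,2T]^m$, the block contributes $-\|\lambda\|^2/4$ to $L$. The maximizers of $L(z,\cdot)$ and $D$ are the multipliers $-2y\in\Omega$ of the fixed and the convexified problem, respectively. So the problems are elastic with $\Lambda=\frac12$. The dual function of this block has a $\frac12$-Lipschitz gradient, which gives $\kappa=1$.

(a) Take $n=mT$ binary variables $z_{ij}$, each in its own block, and set

$$y_i=\sum_{j=1}^T\Big(\frac12+\frac j{8T}\Big)z_{ij}-\frac12.$$

The cost of $z_{ij}$ is $-(j/(8T))^2$ plus uniform noise on $[0,\sigma]$, where $\sigma=1/(400mT^2)$. Suppose that $p$ variables of row $i$ equal one. Their cost plus $y_i^2$ lies in $[0,\sigma]$ if $p=1$, and it is at least $(p-1)^2/4-p/64>0$ otherwise. Put $\Delta:=1/(8T)$.

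(b) For each $i$, take a block with binary variables $\xi_{i1},\dots,\xi_{ir}$ and one binary variable for each product $\xi_{ij}\xi_{il}$, $j<l$. Enforce the products by the usual local linear inequalities, and set $y_i=\sum_j2^{-j}\xi_{ij}$. Then $n\le mr^2$, and $-\|y\|^2$ is a linear function of the binary variables. Use its coefficients as costs, adding uniform noise on $[0,\sigma]$, where $\sigma=1/(9nT^2)$. Put $\Delta:=1/T$.

In both cases $\tau=2n/\sigma$ is as stated and $v^*\ge0$. Moreover, there is a grid of $T^m$ points $y$ with spacing $\Delta$, each produced by an assignment whose binary cost is less than $-\|y\|^2+\Delta^2/4$.

The linearization at $y=\nu$ reads $s\ge\|y\|^2-\|y-\nu\|^2$, and the bound $s\ge0$ is the case $\nu=0$. So a master problem with nonnegative value needs, for each grid point, some $\nu$ at distance less than $\Delta/2$. No $\nu$ serves two grid points. □

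In problem (a), each MIP run adds at most two linearizations. Starting from the single price cut, we get $N\ge T^m/2=\frac12(\tau/(800m^2))^{m/3}$. Thus the exponent in Theorem 1 is correct up to a constant factor.

In problem (b), for fixed $d=m$, at least a constant times $(\tau/\log^4\tau)^{d/2}$ cuts are needed. Hence the exponent $d/2$ in Theorem 2 cannot be lowered while keeping the number of MIP runs bounded.

## 6 Conclusions and future work

For elastic problems with random binary costs, a fixed number of global constraints and bounded $q$ and $\tau$, the expected number of MIP runs is bounded independently of the number of blocks, provided that the MIP phase starts from a priced approximation. The LP phase of DECOA supplies one for hull disjunctions. In a big-M formulation it can place its cuts at the wrong price, and the number of runs can then grow with the problem. The pricing step restores the bound. This may be relevant to the experiments in [18], where 53 of the 70 instances are the hull versions of the `clay`, `rsyn` and `syn` models.

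Our theorems do not apply directly to those instances. Their costs are not random, we have not checked elasticity for them, and their hull formulations are smoothed approximations. The constant in Theorem 1 is also far too large to predict the observed two to three runs. Theorem 2 does give this range, but it needs the Lagrangian dual and bounds on $\Lambda$, $\phi$ and $\kappa$. We have not tested it numerically.

It remains open whether the unmodified DECOA needs only $O(\log n)$ expected runs on arbitrary formulations with bounded $m$, $q$ and $\tau$. The exact exponent of $\tau$ in Theorem 1, which lies between $m/3$ and $3m+1$, is also unknown. Finally, it would be useful to treat general integer variables and problems with many sparse global constraints.
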